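# Local Search for Bayesian Networks on Bounded-Degree Super-structures Becomes W[1]-Hard at Logarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-neighborhood local search for Bayesian network structure learning, one asks whether a given network can be improved by at most $k$ arc additions, deletions, or reversals. Ordyniak and Szeider showed that this takes linear time if the super-structure has bounded treewidth and bounded degree, and that it is W[1]-hard for parameter $k$ if only the degree is bounded. We determine how far the treewidth can grow before tractability is lost.

*Results:* For $n$-node super-structures of bounded degree, the problem is fixed-parameter tractable if the treewidth is $o(\log n)$. For every $\tau>0$ it is W[1]-hard for maximum degree 3 and pathwidth at most $\tau\log n$. For bounded degree and logarithmic treewidth it can be solved in time $g(k)\,n^{O(\log k)}$, and under the Exponential Time Hypothesis it cannot be solved in time $g(k)\,n^{o(\log k)}$. More generally, given a tree decomposition of width $w$ of a bounded-degree super-structure, we solve the problem in time $(k+1)^w(w+2)^{O(k)}n^{O(1)}$. Under the Strong Exponential Time Hypothesis, the base $k+1$ cannot be replaced by $k^{1-\varepsilon}$. The lower bounds hold for additive scores, both for reversals alone and for additions combined with a single deletion.

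## 1. Introduction

Score-based Bayesian Network Structure Learning (BNSL) asks for a directed acyclic graph that maximizes a sum of local scores. In practice it is often attacked by local search, which modifies a few arcs at a time. The problem $k$-Local Search BNSL captures one step of this process: can the current network be improved by at most $k$ modifications?

Ordyniak and Szeider (2013) analyzed this problem in terms of the *super-structure*, the undirected graph of all potential parent–child pairs. They obtained a linear-time algorithm for super-structures of bounded treewidth and bounded degree (their Proposition 6). They also proved W[1]-hardness for maximum degree 3 and unrestricted treewidth (their Theorem 6).

They made two observations about these results. First, under the restrictions of their algorithm one can already compute a globally optimal network, so the small search radius brings no benefit. Second, local search for MAX-SAT is fixed-parameter tractable for bounded degree alone (Szeider, 2011), which suggests that the global acyclicity condition causes the hardness.

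These observations lead to two questions. How much treewidth does acyclicity need in order to make local search hard? And how does the cost of one additional unit of treewidth depend on the search radius? We answer both with an algorithm and asymptotically matching lower bounds.

### 1.1 Results

Let $n$ be the number of nodes. Our algorithmic result is the following.

(1) For bounded degree and a given tree decomposition of width $w$, $k$-Local Search BNSL is solvable in time $(k+1)^w(w+2)^{O(k)}n^{O(1)}$. Hence, for bounded degree, it is fixed-parameter tractable for treewidth $o(\log n)$ and solvable in time $g(k)\,n^{O(\log k)}$ for treewidth $O(\log n)$.

Our main results are lower bounds for super-structures of maximum degree 3.

(2) For every $\tau>0$, the problem is W[1]-hard for pathwidth at most $\tau\log n$. Under the Exponential Time Hypothesis (ETH), it has no $g(k)\,n^{o(\log k)}$-time algorithm on these instances.

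(3) Under the Strong Exponential Time Hypothesis (SETH), the base $k+1$ in (1) cannot be replaced by $k^{1-\varepsilon}$ for any $\varepsilon>0$. Under the same hypothesis, if a decomposition of width $\tau\log n$ is given, the optimal exponent of $n$ is $(1\pm o(1))\,\tau\log k$ as $k\to\infty$.

Both lower bounds hold if only reversals are allowed. They also hold if only additions and one deletion are allowed, whereas additions alone give a polynomial-time problem (Ordyniak & Szeider, 2013, Theorem 4). In our no-instances the given network is globally optimal. The bounds therefore apply to *permissive* algorithms as well, which may return a better network at any distance (Marx & Schlotter, 2011).

Figure 1 shows what happens when the degree may also grow with $n$.

| Bound on treewidth | Bound on degree | Complexity | Result |
|---|---|---|---|
| constant | none | polynomial time | Theorem 5 |
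| $o(\log n)$ | $n^{o(1)}$ | in FPT | Theorem 5 |
| $\Theta(\log n)$ | constant, at least 3 | W[1]-hard; exponent $\Theta(\log k)$ under ETH | Corollary 1, Theorem 3 |
| tending to infinity | $n^{\Omega(1)}$ | W[1]-hard | Theorem 5 |

Figure 1: $k$-Local Search BNSL with parameter $k$, when reversals, or both additions and deletions, are allowed.

### 1.2 Related Work

The closest earlier results are those of Ordyniak and Szeider described above. Ganian and Korchemna (2021) studied further parameters of the super-structure, as well as additive scores, for exact learning. Grüttemeier, Komusiewicz, and Morawietz (2021) studied local search on topological orderings. We know of no earlier work that determines the dependence of $k$-Local Search BNSL on the treewidth.

Bonamy et al. (2018) showed under ETH that directed feedback set problems, which are special cases of exact BNSL, have no $2^{o(w\log w)}n^{O(1)}$-time algorithm. Their result concerns global optimization and does not involve a search radius. Komusiewicz and Morawietz (2022) solved local search for Vertex Cover in time $w^{g(k)}n^{O(1)}$. By (2), BNSL has no such algorithm unless FPT = W[1].

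Our reductions use several known devices:

- A single costly arc that must be given up before any gain is possible appears in the proof of Theorem 6 of Ordyniak and Szeider.
- Bonamy et al. encode large values by positions in an ordering.
- Long paths with a monotone state are used by Lokshtanov, Marx, and Saurabh (2018).
- Abboud, Vassilevska Williams, and Wang (2016) use small separators for lower bounds within polynomial time.
- For (3) we list partial assignments in the manner of Pătraşcu and Williams (2010), and we use the codes of Berger (1961).

### 1.3 Organization

Section 2 fixes notation, and Section 3 presents the algorithm. Section 4 reduces an intermediate problem about boxes to local search. Section 5 derives results (2) and (3) from this reduction. Section 6 treats growing degree, and Section 7 concludes. The proofs of three claims are given in the appendix.

## 2. Preliminaries

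Logarithms are binary. We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. A *dag* is a directed acyclic graph, and $\mathrm P_D(v)$ is the set of parents of $v$ in $D$. The *skeleton* of a digraph is its underlying undirected graph.

### 2.1 Parameterized Complexity

We use the standard notions of FPT, W[1], and fpt-reductions (Downey & Fellows, 1999). The letter $g$ denotes computable functions. We use the elementary bound $(\log n)^x\le g(x)\cdot n$.

ETH states that there is an $\varepsilon>0$ such that 3-SAT with $m$ variables cannot be solved in time $O(2^{\varepsilon m})$. SETH states that for every $\varepsilon>0$ there is an $\ell$ such that $\ell$-SAT cannot be solved in time $O(2^{(1-\varepsilon)m})$ (Impagliazzo & Paturi, 2001).

Deciding whether a graph with $\nu$ vertices has a clique of size $\kappa$ is W[1]-hard for parameter $\kappa$. Under ETH it cannot be done in time $g(\kappa)\,\nu^{o(\kappa)}$ (Chen, Huang, Kanj, & Xia, 2006).

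### 2.2 Tree Decompositions

A *tree decomposition* $(T,\chi)$ of a graph assigns a set $\chi(t)$ of graph nodes, called a *bag*, to every node $t$ of a tree $T$. Every edge must lie within a bag, and the bags containing any given graph node must form a non-empty subtree. The *width* is the largest bag size minus one. *Treewidth* is the least possible width, and *pathwidth* is the least possible width when $T$ is a path.

For a graph of treewidth $w$, a decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ (Korhonen, 2021).

A decomposition can be made *nice* in polynomial time without increasing its width (Kloks, 1994). Then $T$ is rooted, and the root and the leaves have empty bags. Every inner node either *introduces* one graph node, *forgets* one graph node, or *joins* two children whose bags equal its own. We write $F_t$ for the set of graph nodes that occur in bags below $t$ but not in $\chi(t)$.

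### 2.3 Local Search for Bayesian Network Structure Learning

We adopt the model of Ordyniak and Szeider (2013). Let $N$ be a set of $n$ nodes. A *local score function* $f$ gives a value $f(v,P)\ge0$ for each $v\in N$ and $P\subseteq N\setminus\{v\}$, and the input lists its non-zero values. A dag $D$ on $N$ has score $f(D)=\sum_v f(v,\mathrm P_D(v))$. Adding or comparing two scores counts as one step.

Let $\mathcal P_f(v)=\{P: f(v,P)>0\}\cup\{\emptyset\}$ and $\delta_f=\max_v|\mathcal P_f(v)|$. The *super-structure* $S_f$ has an edge $\{u,v\}$ whenever $u$ lies in a member of $\mathcal P_f(v)$. A dag is *admissible* if its skeleton is a subgraph of $S_f$.

Let $\mathbb O\subseteq\{\mathrm{ADD},\mathrm{DEL},\mathrm{REV}\}$ be a set of arc operations. A *$k$-$\mathbb O$-neighbor* of $D$ is a dag obtained from $D$ by at most $k$ operations from $\mathbb O$.

> **$k$-$\mathbb O$-Local Search BNSL**
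>
> *Input:* A local score function $f$, an admissible dag $D$, and an integer $k\ge1$.
>
> *Parameter:* The radius $k$.
>
> *Question:* Does some $k$-$\mathbb O$-neighbor $D'$ of $D$ satisfy $f(D')>f(D)$?

We write $|I|$ for the input size, including any supplied decomposition. The set $\mathbb O$ is *non-trivial* if it contains REV or equals $\{\mathrm{ADD},\mathrm{DEL}\}$.

We call an instance *simple* if $S_f$ has maximum degree at most 3 and there are integer weights $0\le\omega(u,v)\le n$ such that $f(v,P)=\sum_{u\in P}\omega(u,v)$ for every set $P$ of neighbors of $v$ in $S_f$. All lower bounds in Section 5 hold for simple instances.

## 3. A Dynamic Programming Algorithm for Local Search

Let $(f,D,k)$ be an instance, let $d$ be the maximum degree of $S_f$, and put $\rho=\min\{\delta_f+2,\ (d+2)^k\}$.

**Theorem 1.** *Let $\mathbb O$ be any set of operations. Given a tree decomposition of $S_f$ of width $w$, a $k$-$\mathbb O$-neighbor of $D$ with maximum score can be found in time*
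$$(k+1)^w\cdot\min\bigl\{\rho^{w+1},\ ((w+1)\rho)^{2k}\bigr\}\cdot|I|^{O(1)}.$$

We first record what this means for bounded degree.

**Corollary 1.** *Fix $\tau>0$ and a bound on the degree of $S_f$. Then $k$-$\mathbb O$-Local Search BNSL can be solved in time*

1. *$(k+1)^w(w+2)^{O(k)}|I|^{O(1)}$, given a tree decomposition of width $w$;*
2. *$g(k)\,n^{\tau\log(k+1)}|I|^{O(1)}$, given a tree decomposition of width at most $\tau\log n$;*
3. *$g(k)\,|I|^{O(\log(k+1))}$, if $S_f$ has treewidth at most $\tau\log n$.*

*Proof.* Since $\delta_f\le2^d$, the number $\rho$ is bounded, which gives the first statement. The second follows because $(\tau\log n+2)^{O(k)}\le g(k)\cdot n$. For the third we first compute a decomposition of width at most $2\tau\log n+1$. □

An arc is *new* if it does not belong to $D$. The algorithm rests on the observation that $k+1$ levels suffice to certify that a neighbor of $D$ is acyclic.

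**Lemma 1.** *A digraph $D'$ on $N$ with at most $k$ new arcs is acyclic if and only if there is a map $\lambda:N\to[0,k]$ such that $\lambda(u)\le\lambda(v)$ for every arc $(u,v)$ of $D'$, with strict inequality for new arcs.*

*Proof.* If $D'$ is acyclic, let $\lambda(v)$ be the largest number of new arcs on a directed path ending in $v$. Conversely, suppose that $\lambda$ exists. It is constant on every directed cycle of $D'$. Such a cycle therefore has no new arc and lies in the dag $D$, which is impossible. □

In an admissible dag, each edge $\{u,v\}$ of $S_f$ is in one of three *states*: absent, $(u,v)$, or $(v,u)$. The *cost* of a state is the least number of operations from $\mathbb O$ that produce it from the state of this edge in $D$. This cost is $0$, $1$, $2$, or $\infty$. Each operation affects only one pair of nodes. Hence an admissible dag is a $k$-$\mathbb O$-neighbor of $D$ exactly if its states have total cost at most $k$. No pair of nodes needs more than two operations, so we may assume $k\le n^2$.

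For $v\in N$ let
$$\mathcal A(v)=\{\mathrm P_D(v)\}\cup\{P\in\mathcal P_f(v):|P\,\triangle\,\mathrm P_D(v)|\le k\}\cup\{*\}.$$
The symbol $*$ stands for an unspecified parent set, and we put $f(v,*)=0$. Every set in $\mathcal A(v)$ consists of neighbors of $v$ in $S_f$. Hence $|\mathcal A(v)|\le\min\{\delta_f+2,(d+1)^k+1\}\le\rho$.

A *labeling* of $X\subseteq N$ gives each $v\in X$ a level $\lambda(v)\in[0,k]$ and a choice $a(v)\in\mathcal A(v)$. It is *sparse* if $a(v)\ne\mathrm P_D(v)$ holds for at most $2k$ nodes. A state of an edge $\{u,v\}\subseteq X$ *fits* the labeling if the following conditions hold:

1. If the state is an arc, then it satisfies the inequality of Lemma 1.
2. If $a(v)\neq *$, then the state is $(u,v)$ exactly if $u\in a(v)$. The same holds with $u$ and $v$ exchanged.

The *cost* of an edge under the labeling is the least cost of a fitting state, or $\infty$ if no state fits. The *cost* of a labeling of $N$ is the sum of its edge costs, and its *value* is $\sum_v f(v,a(v))$.

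**Lemma 2.** *Every labeling of $N$ of cost at most $k$ yields a $k$-$\mathbb O$-neighbor whose score is at least the value of the labeling. Conversely, for every $k$-$\mathbb O$-neighbor $D'$ there is a sparse labeling of $N$ of cost at most $k$ and value at least $f(D')$.*

*Proof.* Given a labeling, put every edge into a cheapest fitting state. This takes at most $k$ operations, and the resulting digraph is acyclic by Lemma 1. Every node $v$ with $a(v)\ne*$ has parent set $a(v)$, and all other nodes have non-negative score. This proves the first statement.

Now let $D'$ be a neighbor. Suppose it has an arc $(u,v)$ such that $\{u,v\}$ is not an edge of $S_f$. Then $v$ has score 0. Omitting all operations on this pair removes the arc and does not lower the score. We may therefore assume that $D'$ is admissible.

Take $\lambda$ from Lemma 1. Let $a(v)=\mathrm P_{D'}(v)$ if this set belongs to $\mathcal A(v)$, and let $a(v)=*$ otherwise. In the second case $v$ has score 0 in $D'$, because its parent set has changed in at most $k$ elements. The labeling thus has value $f(D')$. All states of $D'$ fit it, so its cost is at most $k$. It is sparse because $k$ operations change at most $2k$ parent sets. □

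*Proof of Theorem 1.* Make the decomposition nice. By Lemma 2, it suffices to maximize the value over all labelings of $N$ that have cost at most $k$ and are sparse on every bag.

Consider a tree node $t$, a sparse labeling $\Lambda$ of $\chi(t)$, and $c\in[0,k]$. Let $R_t(\Lambda,c)$ be the maximum of $\sum_{v\in F_t}f(v,a(v))$ over all extensions of $\Lambda$ to $\chi(t)\cup F_t$ such that

- the extension is sparse on every bag below $t$, and
- the edges with at least one end in $F_t$ have total cost at most $c$.

The entry is $-\infty$ if there is no such extension, and we use the same value for negative $c$. The tables are computed bottom-up.

- At a leaf, all entries are 0.
- If $t$ introduces $v$ and has child $t'$, then $v$ has no neighbor in $F_t$. Hence $R_t(\Lambda,c)=R_{t'}(\Lambda|_{\chi(t')},c)$.
- If $t$ forgets $v$ and has child $t'$, then $R_t(\Lambda,c)$ is the maximum of $f(v,a(v))+R_{t'}(\Lambda',c-c')$ over the sparse extensions $\Lambda'$ of $\Lambda$ to $\chi(t')$. Here $c'$ is the total cost under $\Lambda'$ of the edges between $v$ and $\chi(t)$.
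- If $t$ joins $t_1$ and $t_2$, then $F_{t_1}$ and $F_{t_2}$ are disjoint and no edge runs between them. Hence $R_t(\Lambda,c)=\max_{c_1+c_2=c}\bigl(R_{t_1}(\Lambda,c_1)+R_{t_2}(\Lambda,c_2)\bigr)$.

The optimum is the entry of the root for $c=k$, and an optimal labeling is found by tracing back.

A bag has at most $(k+1)^{w+1}$ assignments of levels and at most $\rho^{w+1}$ assignments of choices. A sparse assignment of choices is determined by at most $2k$ pairs $(v,a(v))$ with $a(v)\ne\mathrm P_D(v)$. Hence there are at most $((w+1)(\rho-1)+1)^{2k}\le((w+1)\rho)^{2k}$ of these. Each entry takes polynomial time, which gives the stated bound. □

## 4. From Ascending Boxes to Local Search

For the lower bounds we must show that almost all the information in the levels can be needed. We do this through an intermediate problem.

A *box* in $[s]^W$ is a product $B=\prod_{j=1}^W[\mathrm{lo}_j(B),\mathrm{hi}_j(B)]$ of non-empty intervals of $[s]$. Points are compared coordinatewise.

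> **Ascending Boxes**
>
> *Input:* Integers $s\ge2$ and $W\ge1$, and non-empty lists $\mathcal L_1,\dots,\mathcal L_r$ of boxes in $[s]^W$.
>
> *Question:* Are there boxes $B_i\in\mathcal L_i$ and points $x^i\in B_i$ with $x^1\le x^2\le\dots\le x^r$?

Boxes $B_1,\dots,B_r$ contain such points if and only if
$$\mathrm{lo}_j(B_i)\le\mathrm{hi}_j(B_{i'})\qquad\text{for all } j\in[W]\text{ and all } i<i'.\tag{A}$$
Necessity is clear. For sufficiency take $x^i_j=\max_{i'\le i}\mathrm{lo}_j(B_{i'})$.

We treat boxes from different lists as distinct and write $L$ for the total number of boxes. The following reduction spends only one unit of pathwidth per coordinate, and its search radius is independent of $W$ and $L$.

**Theorem 2.** *Let $\mathbb O$ be non-trivial. Given an instance of Ascending Boxes and an integer $n\ge40LsW$, one can construct in time $n^{O(1)}$ a simple instance $(f,D,2rs)$ with $n$ nodes, together with a path decomposition of $S_f$ of width at most $W+6s$, such that the following hold.*

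1. *If the given instance is a yes-instance, then $D$ has a $2rs$-$\mathbb O$-neighbor of higher score. It is obtained by reversals alone if $\mathrm{REV}\in\mathbb O$, and otherwise by additions and one deletion.*
2. *If the given instance is a no-instance, then no dag has a higher score than $D$.*

*Proof.* Let $q=2(s-1)$ and $K=rq$. We build an auxiliary digraph $G$, reduce its degree, and then define the scores.

**The digraph $G$.** The digraph consists of nodes called *hubs* and directed paths called *wires*. The hubs are

- a *guard* $h_0$,
- *markers* $h_1,\dots,h_{s-1}$, and
- for each box $B$, the $q$ *switches* $\alpha_{B,c}$ and $\beta_{B,c}$ with $c\in[s-1]$.

There is a wire $Z_j$ for each coordinate $j$, and there are two wires $U_i$ and $V_i$ for each list $\mathcal L_i$. Informally, $Z_j$ carries the $j$-th coordinate, and the marker $h_c$ separates the values $c$ and $c+1$. The wires $U_i$ and $V_i$ prevent the use of two boxes from $\mathcal L_i$.

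The arcs outside the wires are called *links*, and we create them one at a time. Whenever a link starts or ends on a wire, that end is a fresh node of the wire. On $Z_j$ and $U_i$, consecutive nodes are joined by an arc from the older to the newer node. On $V_i$ the arcs point from the newer to the older node.

We process the lists in order, and each list box by box. For a box $B\in\mathcal L_i$ we create the following groups of links, in this order.

- (L1) $\sigma\to V_i$ for each switch $\sigma$ of $B$.
- (L2) $V_i\to\sigma$ and $U_i\to\sigma$ for each switch $\sigma$ of $B$.
- (L3) $\sigma\to U_i$ for each switch $\sigma$ of $B$.
- (L4) $\sigma\to h_0$ and $h_0\to\sigma$ for each switch $\sigma$ of $B$.
- (L5) $\alpha_{B,c}\to h_c$ and $h_c\to\beta_{B,c}$ for each $c\in[s-1]$.
- (L6) For each $c\in[s-1]$ and $j\in[W]$, the link $Z_j\to\alpha_{B,c}$ if $\mathrm{hi}_j(B)\le c$, and the link $\beta_{B,c}\to Z_j$ if $\mathrm{lo}_j(B)>c$.

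For a set $Y$ of switches, let $G_Y$ be obtained from $G$ by deleting the guard and all switches outside $Y$. The following claim is proved in the appendix.

**Claim 1.** *If $G_Y$ is acyclic for some $Y$ with $|Y|\ge K$, then the given instance is a yes-instance. Conversely, for a yes-instance there is a set $Y$ with $|Y|=K$ such that $G_Y$ is acyclic.*

**Reducing the degree.** Replace each hub $h$ that has $a$ incoming and $b$ outgoing links by a directed path
$$u_1\to\dots\to u_a\to h^-\to h^+\to v_b\to\dots\to v_1 .$$
The $i$-th incoming link of $h$ now ends in $u_i$, and its $i$-th outgoing link starts in $v_i$. Both are counted in order of creation. We call $e_h=(h^-,h^+)$ the *central arc* of $h$.

Let $H$ be the resulting digraph. Every node lies on one hub path or wire and is incident with at most one link. Every link joins two different such paths. Hence $H$ has maximum degree at most 3 and no pair of opposite arcs.

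Within the path of a hub $h$, every incoming link reaches every outgoing link, and it does so only through $e_h$. Consequently, for every set $X$ of hubs,
$$G-X\text{ is acyclic}\iff H-\{e_h:h\in X\}\text{ is acyclic}.\tag{B}$$

The next claim is also proved in the appendix.

**Claim 2.** *$H$ has at most $40LsW$ nodes. A path decomposition of its skeleton of width at most $W+6s$ can be computed in polynomial time.*

We add isolated nodes until $H$ has $n$ nodes.

**The scores.** Let $X_0$ be the set of all switches, and let $M=|X_0|=Lq$. We define weights on ordered pairs of nodes as follows.

- The central arc of each switch has weight 1.
- The central arc of the guard has weight $K-1$.
- Every other arc of $H$ has weight $M$.
- Pairs that are not arcs of $H$ have weight 0.

Denote these weights by $\omega$, and note that $1\le K-1<M\le n$. Put $f(v,P)=\sum_{u\in P}\omega(u,v)$ if $P$ consists of neighbors of $v$ in the skeleton of $H$, and $f(v,P)=0$ otherwise. Then $S_f$ is the skeleton of $H$.

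Let $\Omega$ be the total weight of $H$. For a set $X$ of hubs, obtain $D(X)$ from $H$ by reversing the arcs $e_h$ with $h\in X$ if $\mathrm{REV}\in\mathbb O$, and by deleting them otherwise. A reversed central arc ends in a sink $h^-$, so it lies on no cycle. By (B), $D(X)$ is therefore acyclic exactly if $G-X$ is. In that case $D(X)$ is admissible and has score $\Omega-\sum_{h\in X}\omega(e_h)$.

We set $D=D(X_0)$. Every link of $G$ is incident with a switch, so $G-X_0$ is acyclic. Thus $D$ is an admissible dag of score $\Omega-M$, and the instance is simple.

**Correctness.** For a yes-instance, take $Y$ from Claim 1 and let $X=(X_0\setminus Y)\cup\{h_0\}$. Then $G-X=G_Y$, so $D(X)$ is a dag. Its score is
$$\Omega-(M-K)-(K-1)=f(D)+1 .$$
It arises from $D$ by $K+1$ reversals, or by $K$ additions and one deletion. Since $K+1\le2rs$, statement 1 follows.

For statement 2, let $D'$ be any dag with $f(D')>\Omega-M$. Its score is at most the total weight of its arcs. Hence the arcs of $H$ that are missing from $D'$ have total weight less than $M$. They must be the central arcs of a set $X\subseteq X_0\cup\{h_0\}$, and the set $Y=X_0\setminus X$ is non-empty.

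The remaining arcs of $H$ belong to $D'$, so $G-X$ is acyclic by (B). The links (L4) then force $h_0\in X$, which gives $G-X=G_Y$. The weight bound now reads $(M-|Y|)+(K-1)<M$, that is, $|Y|\ge K$. By Claim 1 the given instance is a yes-instance. □

## 5. Hardness Results for Logarithmic Pathwidth

Throughout this section, $\mathbb O$ is non-trivial and $\tau>0$ is a fixed rational number.

**Theorem 3.** *$k$-$\mathbb O$-Local Search BNSL is W[1]-hard for parameter $k$ on simple instances given with a path decomposition of width at most $\tau\log n$. Under ETH, it cannot be solved on these instances in time $g(k)\,n^{o(\log k)}$.*

*Proof.* We reduce from Clique. Let $\Gamma$ be a graph with $\nu$ vertices and at least one edge, and let $\kappa\ge2$ be the required clique size. Put $b=\lceil\log\nu\rceil$ and identify the vertices with distinct strings in $\{0,1\}^b$.

A sequence of $\kappa$ vertices is a binary matrix with $\kappa$ rows and $b$ columns. Spending one coordinate on each entry would give width about $\kappa\log\nu$, which is too large. We instead store a whole column in one coordinate. We identify $\{0,1\}^\kappa$ with $[2^\kappa]$ and write $c[a]$ for the $a$-th bit of $c$.

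For each $j\in[b]$ there are four coordinates $z_j,z'_j,y_j,y'_j$, so $W=4b$. The first two hold column $j$. The last two hold a pair of its bits and are reused for all pairs of rows. We put $s=2^{\kappa+1}$, which is at least $4\binom\kappa2$.

The lists are arranged in consecutive *phases* $\varphi=1,\dots,\binom\kappa2$, one for each pair $a<a'$ of rows. We describe boxes in the following terms.

- A box *confines column $j$* to an interval $J\subseteq[2^\kappa]$ if its $z_j$-interval is $J$ and its $z'_j$-interval is $\{2^\kappa+1-c:c\in J\}$.
- A box of phase $\varphi$ *reports* $(e,e')\in\{0,1\}^2$ *at $j$* if it fixes $y_j$ to $4\varphi-3+(2e+e')$ and $y'_j$ to $4\varphi-(2e+e')$.

All intervals that are not specified equal $[s]$. The phase for the pair $a<a'$ consists of the following $2^\kappa+1$ lists.

1. The *edge list* has one box for each ordered pair $(u,v)$ of adjacent vertices. This box reports $(u_j,v_j)$ at every $j$.
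2. For each $c\in[2^\kappa]$ there is a *$c$-list*. It has one box for each way of choosing, for every $j$, a non-empty interval $J_j$ among $[1,c-1]$, $\{c\}$, and $[c+1,2^\kappa]$. This box confines each column $j$ to $J_j$. It also reports $(c[a],c[a'])$ at every $j$ with $J_j=\{c\}$.

The following claim is proved in the appendix.

**Claim 3.** *These lists form a yes-instance of Ascending Boxes if and only if $\Gamma$ has a clique of size $\kappa$.*

There are $r=\binom\kappa2(2^\kappa+1)$ lists, each with at most $4^b$ boxes. We apply Theorem 2 with
$$n=\max\bigl\{40LsW,\ 2^{\lceil(W+6s)/\tau\rceil}\bigr\}.$$
The width is then at most $\tau\log n$. Moreover, $n\le g(\kappa)\,\nu^{O(1)}$, where the exponent depends only on $\tau$. The radius is $k=2rs=2^{O(\kappa)}$. Hence we have an fpt-reduction.

Since $\log k=O(\kappa)$, an algorithm with running time $g(k)\,n^{o(\log k)}$ would solve Clique in time $g'(\kappa)\,\nu^{o(\kappa)}$. This contradicts ETH. □

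By Corollary 1, the exponential growth of the parameter in this reduction cannot be avoided unless ETH fails. We now determine the leading constant of the exponent.

**Theorem 4.** *Assume SETH, and let $0<\varepsilon<1$. For every sufficiently large fixed $k$, no algorithm solves $k$-$\mathbb O$-Local Search BNSL in time $O(n^{(1-\varepsilon)\tau\log k})$ on simple instances given with a path decomposition of width at most $\tau\log n$.*

*Proof.* Choose $\ell$ such that $\ell$-SAT with $m$ variables cannot be solved in time $O(2^{(1-\varepsilon/2)m})$. For a radius $k$ put
$$p=\ell\,\lceil2\tau\log k\rceil,\qquad r=\binom p\ell,\qquad s=\Bigl\lfloor\frac k{2r}\Bigr\rfloor .$$
Since $r=O((\log k)^\ell)$, the ratio $\log s/\log k$ tends to 1. Let $C\ge1$ be a constant such that the construction of Theorem 2 takes time $O(n^C)$. For all sufficiently large $k$ we have
$$s\ge2,\qquad (1-\varepsilon)\frac{\log k}{\log s}<1-\frac\varepsilon2,\qquad \frac{C}{\tau\log s}<\frac12 .\tag{C}$$
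Fix such a $k$. From now on, hidden constants may depend on it.

Let $\Phi$ be an $\ell$-CNF formula with $m$ variables, where $m$ is large. Split the variables into $p$ groups of size at most $\mu=\lceil m/p\rceil$, and let $\gamma=\lceil\mu/\log s\rceil$.

We represent the assignments of each group by distinct words in $[0,s-1]^\gamma$. To each word we append a *check number*, namely $\gamma(s-1)$ minus the digit sum of the word. It is written in base $s$ with a fixed number $\gamma'=O(\log m)$ of digits.

Distinct codewords of a group are incomparable in the coordinatewise order. Indeed, if $x\le y$ and $x\neq y$, then the first $\gamma$ digits of $y$ have a strictly larger sum than those of $x$. So $y$ has the smaller check number, which contradicts $x\le y$ on the check digits. We add 1 to all digits so that they lie in $[s]$.

Each group receives its own $\gamma+\gamma'$ coordinates. Their total number $W$ satisfies
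$$\frac m{\log s}\le W\le\frac m{\log s}+O(\log m).$$

For each set $Q$ of $\ell$ groups we create one list. It has a box for every assignment to these groups that satisfies all clauses whose variables lie in these groups. The box fixes the coordinates of the groups in $Q$ to the corresponding codewords and leaves all other coordinates free. If some list is empty, then $\Phi$ is unsatisfiable and we stop.

A satisfying assignment of $\Phi$ gives a single point that lies in some box of every list. Conversely, take boxes satisfying (A). If two of them fix the same group, then their codewords are comparable and hence equal. The boxes therefore define one assignment to all variables. Every clause lies within some $\ell$ groups, so this assignment satisfies $\Phi$.

The number of boxes is
$$L\le r\,2^{\ell\mu}=O\bigl(2^{m/(2\tau\log s)}\bigr),$$
and the lists can be written down within this bound times a polynomial in $m$. Put
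$$n=2^{\lceil(W+6s)/\tau\rceil}=2^{m/(\tau\log s)}\,m^{O(1)} .$$
Then $W+6s\le\tau\log n$, and $n\ge40LsW$ for large $m$. Since $k\ge2rs$, Theorem 2 gives a dag that has a better $k$-$\mathbb O$-neighbor exactly if $\Phi$ is satisfiable.

By (C), the construction takes time $O(2^{m/2})$. Also by (C), an algorithm as in the statement decides the resulting instance in time
$$2^{(1-\varepsilon)m\log k/\log s}\,m^{O(1)}=O\bigl(2^{(1-\varepsilon/2)m}\bigr).$$
This contradicts the choice of $\ell$. □

Theorem 4 and Corollary 1(2) give the exponent stated in result (3). The bound on the base follows as well.

**Corollary 2.** *Assume SETH, and let $0<\varepsilon<1$. No algorithm solves $k$-$\mathbb O$-Local Search BNSL in time $k^{(1-\varepsilon)w}(w+2)^{g(k)}n^{O(1)}$ on simple instances given with a path decomposition of width $w$.*

*Proof.* For fixed $k$ and $w\le\log n$, such an algorithm takes time $O(n^{(1-\varepsilon)\log k+C'})$, where $C'$ does not depend on $k$. For large $k$ this is $O(n^{(1-\varepsilon/2)\log k})$, contrary to Theorem 4 with $\tau=1$. □

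## 6. Relaxing Both Restrictions

Finally, we let both the treewidth and the degree grow with $n$. A bound $w(n)=o(\log n)$ is meant effectively, as usual in parameterized complexity: from every $x$ one can compute a point beyond which $w(n)\le(\log n)/x$.

**Theorem 5.** *Let $\mathbb O$ be non-trivial, and let $w(n)$ and $d(n)\ge3$ be computable non-decreasing integer functions. Consider $k$-$\mathbb O$-Local Search BNSL with parameter $k$, on instances whose super-structure has treewidth at most $w(n)$ and maximum degree at most $d(n)$.*

1. *If $w$ is bounded, the problem is solvable in polynomial time.*
2. *If $w(n)=o(\log n)$ and $\log d(n)=o(\log n)$, it is fixed-parameter tractable.*
3. *If $w(n)=\Omega(\log n)$, it is W[1]-hard.*
4. *If $w$ is unbounded and $\log d(n)=\Omega(\log n)$, it is W[1]-hard.*

*Proof.* In the first two cases we compute a decomposition of width at most $2w(n)+1$ in polynomial time and apply Theorem 1. Statement 1 follows because we may assume $k\le n^2$, and $\rho\le\delta_f+2\le|I|+2$.

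For statement 2 we use $\rho\le(d(n)+2)^k$. The factor in front of $|I|^{O(1)}$ in Theorem 1 is then at most
$$2^{O(k^2(w(n)+\log d(n)))} .$$
This is at most $n$ once $n$ exceeds a computable function of $k$. For smaller $n$ it is bounded by a computable function of $k$.

For statement 3, choose $\tau>0$ such that $w(n)\ge\tau\log n$ for all large $n$. We apply Theorem 3 and add isolated nodes if $n$ is too small.

For statement 4 we use Theorem 5 of Ordyniak and Szeider (2013). It states that for non-trivial $\mathbb O$ the problem is W[1]-hard when parameterized by $k$ plus the treewidth of $S_f$. Take an instance with $n_0$ nodes and treewidth $w_0$. Add isolated nodes of score 0 until $w(n)\ge w_0$ and $d(n)\ge n_0$. This does not change the answer, and it needs only $n\le g(w_0)+n_0^{O(1)}$ nodes. Hence it is an fpt-reduction. □

## 7. Conclusion

On super-structures of bounded degree, $k$-Local Search BNSL is fixed-parameter tractable for treewidth $o(\log n)$ and becomes W[1]-hard at logarithmic treewidth. Our bounds also quantify the role of acyclicity suggested by Ordyniak and Szeider. It suffices to distinguish $k+1$ levels for each node of a separator, and under SETH no algorithm can reduce the cost per separator node to $k^{1-\varepsilon}$.

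Two questions remain open. Theorem 4 is asymptotic in $k$, so it determines neither the best exponent for small radii nor whether a base such as $k/\log k$ is possible. In addition, our scores are abstract local scores, as in the model of Ordyniak and Szeider. We do not know whether the same lower bounds hold for BIC or BDe scores computed from data.

## Appendix A

*Proof of Claim 1 (Theorem 2).* Suppose that $G_Y$ is acyclic and $|Y|\ge K$. Let $\sigma$ and $\sigma'$ be switches of different boxes of the same list $\mathcal L_i$, where the box of $\sigma$ is processed first. Then $\sigma$ reaches $\sigma'$ through $U_i$, and $\sigma'$ reaches $\sigma$ through $V_i$. So $Y$ cannot contain both.

Thus $Y$ meets at most one box of each list. Since $|Y|\ge rq$, it consists of all switches of exactly one box $B_i$ from each list $\mathcal L_i$.

Suppose that (A) fails, say $c=\mathrm{hi}_j(B_{i'})<\mathrm{lo}_j(B_i)$ with $i<i'$. Then $c\in[s-1]$, and (L6) creates the link $\beta_{B_i,c}\to Z_j$ and later the link $Z_j\to\alpha_{B_{i'},c}$. Hence $G_Y$ contains the cycle
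$$h_c\to\beta_{B_i,c}\to(\text{a segment of }Z_j)\to\alpha_{B_{i'},c}\to h_c ,$$
a contradiction. So (A) holds, and we have a yes-instance.

Conversely, let $x^i\in B_i\in\mathcal L_i$ be a solution, and let $Y$ consist of the $K$ switches of $B_1,\dots,B_r$. In $G_Y$, the only links incident with $U_i$ or $V_i$ are those created for $B_i$. By the order of (L1)–(L3), on each of these two wires all exits precede all entries in the direction of the wire. Hence no cycle of $G_Y$ meets $U_i$ or $V_i$.

We assign a number to every remaining node. A node of $Z_j$ that was created while processing $\mathcal L_i$ receives $x^i_j$. The marker $h_c$ and the switches $\alpha_{B_i,c}$ and $\beta_{B_i,c}$ receive $c+\frac12$.

These numbers do not decrease along $Z_j$, because $x^1\le\dots\le x^r$. They are constant along the links (L5). They increase strictly along the links (L6) of $G_Y$: a link $Z_j\to\alpha_{B_i,c}$ has $x^i_j\le\mathrm{hi}_j(B_i)\le c$, and a link $\beta_{B_i,c}\to Z_j$ has $x^i_j\ge\mathrm{lo}_j(B_i)\ge c+1$.

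A cycle of $G_Y$ therefore uses no link (L6). It must then lie within one wire or consist of links (L5) only. The first is impossible because a wire is a path. The second is impossible because the links (L5) lead only from $\alpha$-switches to markers and from markers to $\beta$-switches. □

*Proof of Claim 2 (Theorem 2).* Each box creates at most $q(W+7)$ links, and there are $Lq+s$ hubs. The nodes of $H$ are the two ends of each link and the nodes $h^-,h^+$ of each hub. Their number is at most
$$2Lq(W+7)+2(Lq+s)\le40LsW .$$

We arrange these nodes on a line. We go through the links in order of creation and write down the two ends of each. After the last link of a box, we write down the pair $h^-,h^+$ for each of its switches. At the very end we do the same for the markers and the guard. Every link and every central arc then joins two consecutive nodes.

All other arcs lie on *tracks*. A track is a wire or one of the two paths $u_1,\dots,u_a,h^-$ and $v_1,\dots,v_b,h^+$ of a hub. The nodes of a track appear along the line in the order in which they lie on the track, disregarding arc directions. Hence at most one arc of each track crosses any given gap between consecutive nodes.

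The wires $U_i$ and $V_i$ stay within the part of the line that belongs to $\mathcal L_i$. The tracks of a switch stay within the part that belongs to its box. A gap is therefore crossed by at most

- $W$ arcs of the wires $Z_j$,
- 2 arcs of the wires $U_i$ and $V_i$ of one list,
- $2s$ arcs on the tracks of the markers and the guard,
- $2q=4s-4$ arcs on the tracks of the switches of one box, and
- one link or central arc.

The total is less than $W+6s$.

For each position on the line, form a bag from the node at this position and all earlier nodes that have a neighbor at this position or later. These bags form a path decomposition. Each earlier node in a bag is the left end of an arc crossing the gap just before the position. Hence the width is at most $W+6s$. □

*Proof of Claim 3 (Theorem 3).* Let $v^1,\dots,v^\kappa$ form a clique, and define $c_j\in[2^\kappa]$ by $c_j[a]=v^a_j$. For all lists of the phase $\varphi$ that belongs to $a<a'$ we use the same point. It has $z_j=c_j$ and $z'_j=2^\kappa+1-c_j$, and its coordinates $y_j,y'_j$ have the values that report $(c_j[a],c_j[a'])$ in this phase.

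This point lies in the box of the edge list for $(v^a,v^{a'})$. In each $c$-list it lies in the box with $c_j\in J_j$ for all $j$. The $z$-coordinates are the same in all phases, and the $y$-coordinates of phase $\varphi$ lie in $[4\varphi-3,4\varphi]$. The points are therefore ascending.

Conversely, choose one box from each list such that (A) holds. Suppose that an earlier chosen box confines column $j$ to $J$ and a later one confines it to $J'$. Condition (A) for $z_j$ gives $\min J\le\max J'$, and for $z'_j$ it gives $\min J'\le\max J$. So $J$ and $J'$ intersect.

Pairwise intersecting intervals have a common point. Hence there is a value $c_j\in[2^\kappa]$ that lies in every interval to which a chosen box confines column $j$. Define strings $v^1,\dots,v^\kappa$ by $v^a_j=c_j[a]$.

Two chosen boxes of the same phase that both report at $j$ must report the same pair. Indeed, by (A) the number $2e+e'$ cannot decrease, because of $y_j$, and it cannot increase, because of $y'_j$.

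Now consider the phase for $a<a'$, and let $(u,v)$ be the pair chosen from its edge list. Fix $j$, and consider the box chosen from the $c_j$-list of this phase. Its interval $J_j$ contains $c_j$, so $J_j=\{c_j\}$. This box therefore reports $(c_j[a],c_j[a'])$ at $j$, while the edge box reports $(u_j,v_j)$. It follows that $u_j=v^a_j$ and $v_j=v^{a'}_j$.

This holds for all $j$, so $v^a=u$ and $v^{a'}=v$ are adjacent vertices of $\Gamma$. Since the pair $a<a'$ was arbitrary, $v^1,\dots,v^\kappa$ form a clique. □
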